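# Best-Basis Compressibility of Sparse Processes of Integer and Fractional Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how few terms an orthonormal basis needs to represent a sparse stochastic process, when the basis may be tailored to the model and to the accuracy. The processes are filtered Lévy noises on $\mathbb R^d$ whose spectrum is bounded and asymptotic to $|\omega|^{-2\gamma}$, with $\gamma>d/2$. The noise is truncated to a cube. It is symmetric and pure-jump, with a slowly varying tail function and a finite logarithmic moment. For autoregressive processes of any order $\gamma$ on the line, we find the optimal number of terms, with its exact constant, as the distortion vanishes. It amounts to $\gamma$ terms per jump and per octave, and multiwavelets attain it. If $\gamma$ is not an integer, or if $d\ge2$, no orthonormal basis keeps this number bounded. For Matérn spectra with compound Poisson noise on the unit interval, the gap is polynomial: distortion $D$ costs a constant times $\log(1/D)$ terms at integer orders, and at least $(\log(1/D))^{3/2-o(1)}$ terms at all other orders.**

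***Index Terms*—Best basis, compressibility, Lévy noise, Matérn process, multiwavelets, nonlinear approximation.**

## I. Introduction

Transform coding relies on a signal having few significant coefficients in some orthonormal basis. Amini, Unser, and Marvasti [1] measured the compressibility of a random sequence by the number of terms that capture a given share of its energy, and showed that heavy-tailed i.i.d. sequences are compressible. Related characterizations appear in [2], [3]. These results concern one fixed domain. It is suggested in [1, Sec. IV-F] that compressibility can be assessed after a linear transformation, and that the approximation is best carried out on the innovation.

The later theory of sparse processes [4] models a signal as a filtered white noise. Undoing the filter is not an orthogonal operation, so it does not preserve the approximation error. This leaves a basic question. How much of the sparsity of the innovation survives in the best orthonormal basis, and which basis is that?

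The usual candidates are wavelets matched to the filter [5]. For stable first-order processes, Pad and Unser [6] proved that such wavelets outperform the cosine transform and found them numerically close to optimal. Approximation rates in wavelet bases were obtained in [7] and, for compound Poisson processes in the Haar basis, in [8]. Less is known about arbitrary bases. Entropy arguments identify polynomial rates [9], but they do not resolve the faster rates considered here. The closest results concern order one. Kashin [10] proved that no orthonormal system approximates all indicators of intervals with $k$ terms to better than $C^{-k}$. Cheon and Shader [11] showed that Haar matrices are the sparsest orthogonal matrices with a full column.

In this paper, we show that the answer depends discontinuously on the order $\gamma$ of the filter. Assume that the spectrum is bounded and asymptotic to $|\omega|^{-2\gamma}$, and that the noise satisfies the conditions of Section III-A, which admit Laplace noise and the usual compound Poisson noises. Then the following hold.

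1) For a stable all-pole filter on the line, the optimum is asymptotically $\gamma$ terms per jump and per octave. Multiwavelets of Alpert's type [12] attain it.
2) If $\gamma$ is not an integer, or if $d\ge2$, every orthonormal basis needs an unbounded number of terms per jump and per octave.
3) For one-dimensional Matérn filters of noninteger order, an impulse response needs on average at least $(\log(1/\varepsilon))^{3/2-o(1)}$ terms at accuracy $\varepsilon$.

We also prove an exact, nonasymptotic version of 1) for compound Poisson noise at finite resolution.

The proofs bound the number of coefficients shared by two interlaced sets of jump locations by the rank of their correlation matrix. Summing such overlaps over scales is an idea from lower bounds for data structures [13], [14]. The proof of 3) also borrows the degree classes and random coloring of [15] and the spread families of [16].

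## II. Compressible Impulse Responses

We begin with a single jump at an unknown location. Logarithms are to base 2 unless written $\ln$, and $|S|$ denotes measure or cardinality.

### A. Definitions and Notations

*Definition 1:* A real function $h\in L_2(\mathbb R^d)$ is a *filter of order* $\gamma>d/2$ if its spectrum $f=|\hat h|^2$ is bounded and $|\omega|^{2\gamma}f(\omega)\to1$ as $|\omega|\to\infty$. We put
$$\beta=\gamma-\frac d2,\qquad \rho=\begin{cases}\gamma,& d=1\text{ and }\gamma\in\mathbb N,\\ \infty,&\text{otherwise.}\end{cases}$$
The filter is *rational of degree $p$* if $d=1$ and $f=|P(i\omega)/Q(i\omega)|^2$ for real polynomials $P,Q$, where $Q$ has degree $p$ and its roots have negative real part. It is *all-pole* if moreover $p=\gamma$. The *Matérn* filters have $f=(1+|\omega|^2)^{-\gamma}$.

*Definition 2:* Let $\Omega=[0,T]^d$ with $T\in\mathbb N$, and let $g_t=h(\cdot-t)$. For a real orthonormal basis $\Phi=\{\psi_i\}$ of $L_2(\mathbb R^d)$, define
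$$\Psi_i(t)=\langle g_t,\psi_i\rangle,\qquad s_i=s_i(\varepsilon)=\int_\Omega\min\{1,\Psi_i(t)^2/\varepsilon^2\}\,dt .$$
Let $\bar\kappa_\Phi(\varepsilon)$ be the average over $t\in\Omega$ of the least number of terms of $\Phi$ that approximate $g_t$ within $\varepsilon$.

The set $S_i=\{t\in\Omega:|\Psi_i(t)|>\varepsilon\}$ has measure at most $s_i$. Treating retained and discarded terms separately gives
$$T^{-d}\sum_i s_i\le\bar\kappa_\Phi(\varepsilon)+1. \tag{1}$$

Both lower bounds rest on one observation. Color some points of $\Omega$ red and some blue, and attach to each point $t$ a partial sum $\tilde g_t$ of the expansion of $g_t$. Call an index *shared* if it is used at both a red and a blue point. Then
$$\#\{\text{shared indices}\}\ \ge\ \operatorname{rank}\big(\langle\tilde g_s,\tilde g_t\rangle\big)_{s\ \mathrm{red},\ t\ \mathrm{blue}}. \tag{2}$$

*Definition 3:* Let $e=(1/2,0,\dots,0)$. Fix *offsets* $a_1,\dots,a_q,b_1,\dots,b_q\in\mathbb R^d$ of length at most $\Delta\le1/8$. A *configuration* of scale $\lambda$, orientation $O\in\mathrm O(d)$, and shift $x$ has red centers $x+\lambda Ok$ and blue centers $x+\lambda O(k+e)$, for $k\in\mathbb Z^d$. Its red points are the red centers plus $\lambda Oa_u$. Its blue points are the blue centers plus $\lambda Ob_u$. A point is retained only if both it and its center lie in $\Omega$.

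### B. Results

We first describe the basis that will turn out to be optimal. For polynomials, the construction is Alpert's [12].

*Lemma 1:* For a rational filter of degree $p$, there is an orthonormal basis with the following properties. To each dyadic interval $I\subset[0,T]$ with $|I|\le1$ belong $p$ vectors, whose $\Psi_i$ vanish on $\Omega\setminus I$ and are bounded by $C|I|^\beta$. Apart from $p(T+1)$ further vectors, all others have $\Psi_i=0$ on $\Omega$.

*Proof:* After a unitary Fourier multiplier, we may assume that $h$ is causal with transform $P/Q$. On $(0,\infty)$, it then lies in the $p$-dimensional null space $\mathcal N$ of $Q(\mathrm D)$, and $h(x)=O(x^{\gamma-1})$ at $0$.

Let $W_I$ consist of the functions on $I$ that lie in $\mathcal N$ on each half of $I$ and are orthogonal to $\mathcal N$. Take orthonormal bases of all the $W_I$, of $\mathcal N$ on each unit interval of $[0,T]$, and of $\mathcal N$ on $[T,\infty)$. These vectors are mutually orthogonal, and we complete them arbitrarily.

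If $t\notin I$, then $g_t\perp W_I$. If $t\in I$, then $\|g_t1_I\|\le C|I|^\beta$, and $g_t-g_t1_I$ is spanned by the $p(T+1)$ further vectors and the $W_{I'}$ with $|I'|>|I|$. In particular, $g_t$ is orthogonal to the added vectors. ∎

*Theorem 1:* Let $h$ be a filter of order $\gamma$, and let $0<\rho'<\rho$. There is a constant $C=C(h,\rho')$ such that, for every $\Phi$, $T$, $\varepsilon>0$, and $0<\ell\le1$,
$$\sum_i\min\{\ell,s_i(\varepsilon)\}\ \ge\ T^d\Big(\rho'\log\frac{\ell^{1/d}}{\varepsilon^{1/\beta}}-C\Big). \tag{3}$$

The logarithm counts the octaves between the lengths $\varepsilon^{1/\beta}$ and $\ell^{1/d}$. We need two lemmas, proved in Appendices A and B. Their constants do not depend on $T$ or $\Phi$.

*Lemma 2:* Let $q\le2\rho$ be a positive integer, $0<\Delta\le1/8$, and $\eta>0$. There are offsets and a constant $C_1$ with the following property. For every configuration of small enough scale $\lambda$ and any vectors $\tilde g_t$, the rank in (2) is at least
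$$(q-\eta)(T/\lambda)^d-C_1\lambda^{-2\beta}\sum_t\|g_t-\tilde g_t\|^2,$$
where the sum is over the retained points.

*Lemma 3:* For each $K$, there is a function $\chi_K$ with $\chi_K(\Delta)\to0$ as $\Delta\to0$, such that the following holds for small $\lambda$. If $\varepsilon\le\lambda^\beta$ and $|S_i|\le K(2\lambda)^d$, then $|\Psi_i(s)-\Psi_i(t)|\le\chi_K(\Delta)\lambda^\beta$ whenever $s,t\in\Omega$ and $|s-t|\le\Delta\lambda$.

*Proof of Theorem 1:* Let $\Sigma$ be the left side of (3), which we may assume finite. Choose an integer $q$ with $2\rho'<q\le2\rho$, and $\eta>0$ with $(q-\eta)/(2+3\eta)\ge\rho'$. Let $K$ be large in terms of $d,q,\eta$, and let the integer $G$ be large in terms of $q,K,\eta$.

Put $\theta_0=1$, and make the following choices for $r=1,\dots,G$ in turn. Choose $\Delta_r\le1/8$ with $\chi_K(\Delta_r)\le\theta_{r-1}/2$. Take offsets and a constant $C_{1,r}$ from Lemma 2 for $\Delta_r$. Then choose $0<\theta_r<\theta_{r-1}$ with
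$$2qC_{1,r}\theta_r^2\le\eta(1-2^{-2\beta}). \tag{4}$$
Let $J$ be the set of $j$ such that $2^{-j}$ is small enough for all these uses of Lemmas 2 and 3, $K2^{-jd}\le\ell$, and $\theta_G2^{-(j+1)\beta}\ge2\varepsilon$. Then $|J|\ge\log(\ell^{1/d}\varepsilon^{-1/\beta})-C$.

Choose $r\in\{1,\dots,G\}$, $v\in[0,1]$, and $O\in\mathrm O(d)$ uniformly and independently. For $j\in J$, use the $r$th offsets, the scale $\lambda=2^{-j-v}$, and a shift that is uniform modulo $\lambda O\mathbb Z^d$. At level $j$, call an index *coarse* if $s_i>K2^{-jd}$, *fine* if $s_i<2^{-jd}/K$, and *intermediate* otherwise. Let $\tilde g_t$ keep the coarse indices and those with $|\Psi_i(t)|>\theta_r\lambda^\beta$.

Put $\pi_{ij}=\mathbb E[\lambda^d1\{i\text{ is shared}\}]$. Combining (2) with Lemma 2 and averaging gives
$$(q-\eta)T^d\le\sum_i\pi_{ij}+\mathbb E\Big[2qC_{1,r}\sum_{i\text{ not coarse}}\int_\Omega\frac{\Psi_i^2}{\lambda^{2\beta}}1\{|\Psi_i|\le\theta_r\lambda^\beta\}\Big]. \tag{5}$$
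As $j$ varies, the nonzero values of the integrand form a geometric progression, and each is at most $\theta_r^2\min\{1,\Psi_i^2/\varepsilon^2\}$. An index that is not coarse has $s_i\le\ell$. By (4), the last terms of (5) therefore sum over $j\in J$ to at most $\eta\Sigma$.

We now fix $i$ and bound $\sum_j\pi_{ij}$.

*Coarse levels.* Here $\pi_{ij}\le2^{-jd}\le\min\{\ell,s_i\}/K$. These levels contribute at most $2\min\{\ell,s_i\}/K$.

*Fine levels.* A shared index has a red and a blue point in $S_i$. Hence
$$\pi_{ij}\le\mathbb E\sum_{u,u',k}\big|S_i\cap\big(S_i-\lambda O(k+e+b_{u'}-a_u)\big)\big| .$$
For $z\ne0$, the vector $\lambda Oz$ has density at most $C_d(2^{-j}|z|)^{-d}$ on the shell $2^{-j-1}|z|\le|y|\le2^{-j}|z|$. The vectors $z=k+e+b_{u'}-a_u$ range over a translate of $\mathbb Z^d$ and have length at least $1/4$. Their densities thus sum over $k$ to at most $C_d'2^{jd}$. It follows that $\pi_{ij}\le C_d'q^22^{jd}s_i^2$, and these levels contribute at most $2C_d'q^2s_i/K$.

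*Intermediate levels.* If $i$ is shared, then either $S_i$ contains both a red and a blue center, or some retained point $t$ with $|\Psi_i(t)|>\theta_r\lambda^\beta$ has its center outside $S_i$.

Consider the first event, with $v$ and $O$ fixed. Let $H_j$ be the measure of the image of $S_i$ in $\mathbb R^d/2^{-j-v}O\mathbb Z^d$. It is nonincreasing in $j$ and at most $s_i$. The set $S_i$ contains a red center with probability $H_j/\lambda^d$, and likewise a blue one. All centers together form a translate of a sublattice of $(\lambda/2)O\mathbb Z^d$ of covolume $\lambda^d/2$. So $S_i$ contains some center with probability at least $2H_{j+1}/\lambda^d$. By inclusion and exclusion, the first event contributes at most $2(H_j-H_{j+1})$, which sums over $j$ to at most $2s_i$.

In the second event, Lemma 3 gives
$$\theta_r\lambda^\beta<|\Psi_i(t)|\le\varepsilon+\chi_K(\Delta_r)\lambda^\beta\le\theta_{r-1}\lambda^\beta .$$
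For $r=1,\dots,G$, these conditions define disjoint subsets of $S_i$. Averaged over $r$, the second event therefore contributes at most $2qs_i/G$ per level. There are at most $1+2\log K$ intermediate levels.

Fine and intermediate levels occur only when $s_i\le\ell$. By the choice of $K$ and $G$, we get $\sum_j\pi_{ij}\le(2+2\eta)\min\{\ell,s_i\}$. Summing (5) over $j$ now gives $(q-\eta)T^d|J|\le(2+3\eta)\Sigma$, which proves (3). ∎

When $\rho=\infty$, Theorem 1 does not say how fast the cost per octave grows. For Matérn filters on the line, it grows at least like a power.

*Theorem 2:* Let $d=1$, $T=1$, and $f=(1+\omega^2)^{-\gamma}$, with $\gamma>1/2$ not an integer. There is $c=c(\gamma)>0$ such that, for each $0<\ell\le1$, all small enough $\varepsilon$, and every $\Phi$,
$$\sum_i\min\{\ell,s_i(\varepsilon)\}\ge c\,(L/\log L)^{3/2},\qquad L=\log(1/\varepsilon).$$

The proof uses irregular clusters of points, to which the next lemma applies. It is proved in Appendix C.

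*Lemma 4:* For this filter, there are $\sigma\in(0,1/6]$ and $C_2>1$ such that the following holds for large $q$. Put $\zeta=C_2^{-q}$, and let $\lambda\le\zeta$ be the reciprocal of an integer. Give each cell $[k\lambda,(k+1)\lambda]\subset[0,1]$ a red zone $[k\lambda,(k+\sigma)\lambda]$ and a blue zone $[(k+2\sigma)\lambda,(k+3\sigma)\lambda]$. Suppose that, in $N'$ of the cells, each zone contains $2q$ points of its color, which lie in an interval of length $\zeta\lambda$ and are at least $\delta\lambda$ apart. If $\|g_t-\tilde g_t\|\le\lambda^{2\gamma}\delta^{6q}$ at all these points, then the rank in (2) is at least $qN'$.

*Proof of Theorem 2:* Suppose that the sum is at most $\Sigma=c(L/\log L)^{3/2}$, with $c$ small. Implied constants below depend only on $\gamma$.

Put $K=L^3$. Call an index coarse if $s_i>K\lambda$, fine if $s_i<\lambda/K$, and intermediate otherwise. There are $\gtrsim L/\log L$ values $\lambda=1/N\in[\varepsilon^{1/(4\gamma)},\varepsilon^{1/(8\gamma)}]$ whose intermediate classes are disjoint, and $K\lambda\le\ell$ for all of them. For one of these values,
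$$\sum_{i\text{ intermediate}}s_i=O(\Sigma\log L/L).$$
There are at most $\Sigma/(K\lambda)=o(N)$ coarse indices.

Let $S(t)$ be the set of intermediate $i$ with $t\in S_i$. Call $t$ *regular* if
$$|S(t)|\le m\quad\text{and}\quad\sum_{i\text{ not coarse}}\min\{1,\Psi_i(t)^2/\varepsilon^2\}\le L^2 .$$
By Markov's inequality, we can choose an integer $m\asymp c\sqrt{L/\log L}$ for which the irregular points have measure at most $\sigma/8$. Then at least $3N/4$ cells are *good*, meaning that at least half of each of their zones is regular. Put $q=3m$.

*Decomposing the zones.* Divide each zone of a good cell into equal intervals $I$ of length between $\zeta\lambda/2$ and $\zeta\lambda$. Start with the regular part $E$ of $I$. While $|E|\ge|I|/4$, choose a set $Y$ of intermediate indices that maximizes
$$(100m)^{|Y|}\,\big|\{t\in E:Y\subset S(t)\}\big|,$$
and remove from $E$ the *piece* $F=\{t\in E:Y\subset S(t)\}$. We call $Y$ its *core*.

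Maximality gives $|Y|\le m$ and $|F|\ge(100m)^{-m}|I|/4$. It also shows that a set $Z$ disjoint from $Y$ is contained in $S(t)$ on at most a fraction $(100m)^{-|Z|}$ of $F$. The pieces cover at least a quarter of each zone.

*Choosing the points.* Color the intermediate indices red or blue, independently and uniformly. Independently of this, choose one piece $F$ in each zone of a good cell, with probability proportional to its measure. For $t\in F$, put $A(t)=2^{|S(t)\setminus Y|}$ if all of $S(t)\setminus Y$ has the color of the zone, and $A(t)=0$ otherwise.

Given $F$, the average $\bar A$ of $A$ over $F$ has mean 1. Its second moment is the average over $t,t'\in F$ of $2^{|(S(t)\cap S(t'))\setminus Y|}$. Counting subsets $Z$ bounds this by $(1+1/(100m))^m$. Thus $\bar A\ge1/2$ with probability at least $0.95$.

When $\bar A\ge1/2$, draw $2q$ independent points with density $A/(\bar A|F|)\le2^{m+1}/|F|$. For a suitable $\delta=2^{-O(m\log m)}$, they are $\delta\lambda$ apart with probability at least $0.95$. Keep the $N'$ cells in which both zones succeed. Then $\mathbb EN'\ge0.6N$.

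*Counting the shared indices.* Let $\tilde g_t$ keep the coarse indices and those with $t\in S_i$. For small $c$, we have $\delta^{6q}\ge\varepsilon^{1/4}$, so
$$\|g_t-\tilde g_t\|\le L\varepsilon\le\lambda^{2\gamma}\delta^{6q}.$$
By Lemma 4 and (2), at least $3mN'$ indices are shared.

A shared intermediate index must belong to the core of a kept piece, since otherwise it would have both colors. There are at most $2mN'$ such indices.

For $t$ in a red piece and $t'$ in a blue piece, the product $A(t)A(t')$ has mean 0 or 1 over the coloring. Hence any drawn red point and any drawn blue point have joint subprobability density at most $64/(\sigma\lambda)^2$. The expected number of shared fine indices is therefore at most
$$\frac{256q^2}{(\sigma\lambda)^2}\sum_{i\text{ fine}}s_i^2\le\frac{256q^2\Sigma}{\sigma^2K\lambda}=o(N).$$
Together with the count of coarse indices, this gives $m\,\mathbb EN'=o(N)$, a contradiction. ∎

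Combining (1), Lemma 1, and the two theorems gives the following.

*Corollary 1:* Let $T=1$ and $\varepsilon\to0$. The ratio $\inf_\Phi\bar\kappa_\Phi(\varepsilon)/\log(1/\varepsilon)$ tends to $2\gamma/(2\gamma-1)$ for all-pole filters. It tends to infinity for every filter with $\rho=\infty$. For the filters of Theorem 2, every basis leaves some $g_t$, $t\in[0,1]$, with a $k$-term error of at least $\exp(-Ck^{2/3}\log k)$, for all large $k$.

## III. Compressible Sparse Processes

We now pass from one jump to a white noise. The cap $\ell$ in Theorems 1 and 2 lets us disregard the coefficients that several jumps have in common.

### A. Definitions and Notations

Let $w$ be a symmetric Lévy white noise on $\mathbb R^d$ with no Gaussian part and Lévy measure $\nu\ne0$. Its *tail function* is
$$\Pi(x)=\int\min\{1,a^2/x^2\}\,\nu(da).$$
We call $w$ *very sparse* if $\Pi$ is slowly varying at $0$ and $\int_{|a|>1}\log|a|\,\nu(da)<\infty$. The first condition holds whenever $\nu$ is finite, and both hold for Laplace noise.

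In analogy with the truncated sequences of [1], we study the stationary model $h*w$ through
$$X=\int_\Omega g_t\,w(dt)\in L_2(\mathbb R^d),\qquad c_i=\langle X,\psi_i\rangle=\int_\Omega\Psi_i\,dw .$$

*Definition 4:* Let $\kappa_\Phi(D)$ be the infimum of $T^{-d}\,\mathbb E|S|$ over index sets $S$, which may depend on $X$, such that $\mathbb E\sum_{i\notin S}c_i^2\le DT^d$.

*Definition 5:* For a very sparse noise, let
$$M(\tau)=\sum_{j\ge0}\min\{2^{jd},\Pi(2^{j\beta}\tau)\},$$
and let $\tau_D$ solve $\tau^2M(\tau)=D$.

The $j$th term is, roughly, the number of jumps per unit volume that are significant and resolved at scale $2^{-j}$. Thus $M$ is the cost of spending one term per jump and per octave. The function $\tau^2M(\tau)$ is continuous and nondecreasing. We show below that $M$ is slowly varying, so $\tau_D$ exists for small $D$ and tends to $0$.

### B. Main Results

*Theorem 3:* Let $h$ be a filter of order $\gamma$, and let $w$ be very sparse. As $D\to0$, the following hold.

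1) For every $\rho'<\rho$, we eventually have $\kappa_\Phi(D)\ge\rho'M(\tau_D)$ for all $\Phi$ and all $T$.
2) If $h$ is rational of degree $p$, the basis of Lemma 1 has $\kappa_\Phi(D)\le(p+o(1))M(\tau_D)$, uniformly in $T$. For all-pole filters, it is therefore asymptotically optimal, and $\inf_\Phi\kappa_\Phi(D)\sim\gamma M(\tau_D)$.
3) For the filters of Theorem 2 and $T=1$, there is $c=c(\gamma,\nu)>0$ such that, eventually,
$$\inf_\Phi\kappa_\Phi(D)\ge c\Big(\frac{\log(1/D)}{\log\log(1/D)}\Big)^{3/2}.$$

*Proof:* We first estimate $M$. Let $j_0\ge0$ be the least $j$ with $\Pi(2^{j\beta}\tau)\le2^{jd}$, and put $N=2^{j_0d}$ and $x_0=2^{j_0\beta}\tau$. If $j_0\ge1$, then $N<2^d\Pi(2^{-\beta}x_0)$. It follows that $x_0\to0$ as $\tau\to0$, and that $N=O(\Pi(x_0))$. Summing a geometric series under the integral gives
$$M(\tau)=O(N)+\sum_{l\ge0}\Pi(2^{l\beta}x_0)=O(N)+\frac1\beta\int_{|a|>x_0}\log\frac{|a|}{x_0}\,\nu(da). \tag{6}$$
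Slow variation of $\Pi$ now gives $N=o(M(\tau))$. Also, $M(\tau)\ge M(2^\beta\tau)\ge M(\tau)-O(N)$, so $M$ is slowly varying.

Put $\mathcal R(\tau)=\sum_i\mathbb E\min\{1,c_i^2/\tau^2\}$. For every $\tau$,
$$\kappa_\Phi(D)\ge T^{-d}\mathcal R(\tau)-D/\tau^2. \tag{7}$$

To bound $\mathcal R$ from below, write $\varphi(y)=y^2/(1+y^2)=\mathbb E(1-\cos\xi y)$, where $\xi$ has density $e^{-|\xi|}/2$. The Lévy–Khintchine formula gives $\mathbb E\varphi(c_i/\tau)=\mathbb E(1-e^{-\Lambda_i(\xi)})$, where
$$\Lambda_i(\xi)=\iint\big(1-\cos(\xi a\Psi_i(t)/\tau)\big)\,\nu(da)\,dt .$$
Let $m_i=\mathbb E\Lambda_i(\xi)=\iint\varphi(a\Psi_i/\tau)\,\nu(da)\,dt$. We have $\Lambda_i\le(4+\xi^2)m_i$, so $\mathbb E\Lambda_i^2\le56m_i^2$.

Fix a small $\eta>0$. Use $1-e^{-\Lambda}\ge u\Lambda-u^2\Lambda^2/2$ with $u=\min\{1,\eta/m_i\}$, and then $\varphi(y)\ge(1-\eta)\min\{1,\eta y^2\}$. This yields
$$\mathcal R(\tau)\ge(1-29\eta)\sum_i\min\Big\{\eta,\int s_i\Big(\frac{\tau}{\sqrt\eta\,|a|}\Big)\nu(da)\Big\}. \tag{8}$$
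Since $\nu\{|a|>x_0\}\le N$, the minimum in (8) is at least $\int_{|a|>x_0}\min\{\eta/N,s_i\}\,d\nu$. Theorem 1 with $\ell=\eta/N$, together with (6), gives
$$\mathcal R(\tau)\ge(1-29\eta)T^d\big(\rho'M(\tau)-O(N)\big).$$
Apply (7) at $\tau=\tau_D/\sqrt\eta$, where $D/\tau^2=\eta M(\tau_D)$. Since $M$ is slowly varying and $\eta$ and $\rho'$ are arbitrary, 1) follows.

For 3), restrict the integral in (8) to a set $\{|a|>a_0\}$ of positive measure. Then apply Theorem 2, and use (7) with $\tau^2=D$.

For 2), separate the jumps with $|a\Psi_i(t)|>\tau$ from the others, whose sum has mean zero. This gives
$$\mathbb E\min\{1,c_i^2/\tau^2\}\le\min\Big\{1,\int_\Omega\Pi(\tau/|\Psi_i|)\,dt\Big\}.$$
For the basis of Lemma 1, it follows that
$$\mathcal R(\tau)\le p(T+1)+pTM(\tau/C)=(p+o(1))TM(\tau).$$
Keep the coefficients exceeding $\tau=\tau_D/\sqrt{2p}$ in modulus. Their expected number is at most $\mathcal R(\tau)$, and the expected squared error is at most $\tau^2\mathcal R(\tau)\le DT$. ∎

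At finite resolution, the optimality of multiwavelets is exact. Let $Q$ be a real monic polynomial of degree $\gamma\ge1$, with null space $\mathcal N$ and causal Green's function $h$. Let $V_J$ consist of the functions on $[0,1]$ that lie in $\mathcal N$ on each of $2^J$ equal cells. Its *multiwavelet basis* joins orthonormal bases of $\mathcal N$ and of the $W_I$ with $|I|>2^{-J}$.

*Theorem 4:* Let $X=X_0+\int_0^1g_t\,w(dt)$ on $[0,1]$. Suppose that $w$ is compound Poisson with rate $\mu$ and an atomless jump law, and that $X_0\in\mathcal N$ has a density and is independent of $w$. For every $J$ and $\mu$, the multiwavelet basis minimizes the expected number of nonzero coefficients of $X$ among all orthonormal bases of $V_J$.

*Proof:* At least $\gamma$ basis vectors are not orthogonal to $\mathcal N$. Their coefficients are almost surely nonzero, and for them we put $S_i=[0,1]$. For the others, let $S_i$ be the union of the cells on which $\Psi_i\not\equiv0$. Since $Q(-\mathrm D)\Psi_i=\psi_i$, the function $\Psi_i$ is analytic on each cell. So the coefficient is nonzero with probability $F(|S_i|)$, where $F(s)=1-e^{-\mu s}$.

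Take $2^j$ equally spaced cells, $1\le j\le J$, and color them alternately red and blue. If $S_i$ misses the red cells, then $\psi_i$ vanishes on them. Its part in each gap of the red cells, including the end gaps, is also orthogonal to $\mathcal N$, because the translates of $h$ span $\mathcal N$. The same holds for blue.

Consider the functions that equal an element of $\mathcal N$ on one red cell, or on one gap of the red cells, and vanish elsewhere. Pair them with the corresponding blue functions. Cells of different colors are disjoint, and each cell lies in its own gap of the other color. The matrix of inner products therefore has a submatrix $\left(\begin{smallmatrix}0&A\\B&*\end{smallmatrix}\right)$ of size $\gamma2^j$, with $A$ and $B$ invertible. Hence at least $\gamma2^j$ of the $S_i$ meet both colors.

Let $N_j$ be the average number of $S_i$ that meet a set of $2^j$ equally spaced cells. We have shown that $2N_{j-1}-N_j\ge\gamma2^j$, and $N_J=\gamma2^J$. Consequently,
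$$\sum_i\min\{2^{-j},|S_i|\}\ge2^{-j}N_j\ge\gamma(J-j+1),\qquad0\le j\le J,$$
with equality for the multiwavelet basis.

The linear interpolant of $F$ at $0,2^{-J},\dots,1/2,1$ lies below $F$ and is a nonnegative combination of the functions $\min\{2^{-j},s\}$. It equals $F$ at the support sizes of the multiwavelets. That basis thus minimizes $\sum_iF(|S_i|)$. It also has only $\gamma$ vectors not orthogonal to $\mathcal N$, which completes the proof. ∎

## IV. Discussion

### A. Two Innovations

Consider an all-pole filter of order $\gamma$. For very sparse compound Poisson noise of rate $\mu$, (6) and Theorem 3 give
$$\inf_\Phi\kappa_\Phi(D)\sim\frac{\gamma\mu}{2\gamma-1}\log\frac1D .$$
For Laplace noise, with $\nu(da)=\mu e^{-|a|}da/|a|$, they give
$$\inf_\Phi\kappa_\Phi(D)\sim\frac{\gamma\mu\ln2}{2(2\gamma-1)}\log^2\frac1D .$$
Here the number of terms is constrained on average. In [8] it is fixed, which leads to a different rate.

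### B. The Matérn Family

A Matérn filter on the line with integer order is all-pole, with $Q(s)=(1+s)^\gamma$. With very sparse compound Poisson noise, a Matérn process therefore has $\inf_\Phi\kappa_\Phi(D)=O(\log(1/D))$ if and only if $d=1$ and $\gamma$ is an integer. An arbitrarily small change of the order destroys this property, although the innovation stays the same.

### C. Wavelets and Multiwavelets

At order one, the basis of Lemma 1 is of Haar type. At higher orders, it differs from the classical wavelet bases. A jump meets $2\gamma-1$ Daubechies wavelets with $\gamma$ vanishing moments per scale, and orthonormal spline wavelets of order at least two have unbounded support [17]. It meets only $\gamma$ multiwavelets, and Theorem 3 shows that no orthonormal basis improves on this count.

### D. Remaining Questions

For rational filters with zeros, Theorem 3 only places the constant between $\gamma$ and $p$. We do not claim that the exponent $3/2$ is sharp. The sharp constants do not extend, by our proof, to stable noise of a fixed index. Finally, the lower bounds use Parseval's identity and do not apply to nonorthogonal bases.

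## V. Conclusion

We compared all orthonormal representations of sparse processes with power-law spectra, for very sparse innovations. For all-pole filters on the line, multiwavelets are asymptotically optimal and use $\gamma$ terms per jump and per octave. For noninteger orders, and in dimension two or more, no basis achieves a bounded cost per jump and per octave. The sparsity of the innovation alone therefore does not determine how compressible a process is in its best orthonormal basis.

## Appendix A
## Proof of Lemma 2

Let $n=\lceil\gamma\rceil$, and let $\nabla_y^n$ be the $n$th difference in $t$ with step $y$. Since $f\le C|\omega|^{-2\gamma}$,
$$\|\nabla_y^ng_t\|^2\le C\int\min\{1,|y||\omega|\}^{2n}|\omega|^{-2\gamma}\,d\omega\le C'|y|^{2\beta}. \tag{9}$$

*The limiting kernel.* For $\xi\in[-\pi,\pi]^d\setminus\{0\}$, put
$$Z_\xi(y)=\sum_{j\in\mathbb Z^d}|\xi+2\pi j|^{-2\gamma}e^{i(\xi+2\pi j)\cdot y}.$$
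We use Ewald's splitting. Write $\Gamma(\gamma)|z|^{-2\gamma}=\int_0^\infty s^{\gamma-1}e^{-s|z|^2}ds$. The range $s\ge1$ contributes an entire function of $y$. By Poisson summation, the range $s<1$ contributes a nonzero multiple of
$$\sum_{k\in\mathbb Z^d}e^{ik\cdot\xi}\int_0^1s^{\beta-1}e^{-|y-k|^2/4s}\,ds .$$
Thus $Z_\xi$ is real-analytic off $\mathbb Z^d$. Expanding the term $k=0$, an incomplete gamma function, shows that near $0$ the function $Z_\xi$ is an analytic function plus a nonzero multiple of
$$|y|^{2\beta}\quad(\beta\notin\mathbb N),\qquad\text{or}\qquad|y|^{2\beta}\ln|y|\quad(\beta\in\mathbb N). \tag{10}$$

We claim that the derivatives $\partial_1^jZ_\xi$, $0\le j<q$, are linearly independent on every neighborhood of $e$. Otherwise, $Z_\xi$ satisfies a nontrivial differential equation in $y_1$, with constant coefficients and of order less than $q$. By analyticity, the equation holds on the component of $\mathbb R^d\setminus\mathbb Z^d$ that contains $e$. There are three cases.

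- Let $d\ge2$. The component is all of $\mathbb R^d\setminus\mathbb Z^d$. Solving from the analytic data at $y_1=1/2$ shows that $Z_\xi$ agrees with an analytic function near $0$, off the first axis. By continuity, they agree on the axis too. This contradicts (10).
- Let $d=1$ and $\gamma\notin\mathbb N$. On $(0,1)$, $Z_\xi$ is the restriction of an entire function. This contradicts (10), since $2\beta$ is not an odd integer.
- Let $d=1$ and $\gamma\in\mathbb N$. Then $(-1)^\gamma Z_\xi^{(2\gamma)}=\sum_ke^{ik\xi}\delta_k$, and $Z_\xi(y+1)=e^{i\xi}Z_\xi(y)$. So $Z_\xi$ is a polynomial of exact degree $2\gamma-1$ on $(0,1)$. Its derivatives of order less than $2\gamma$ are independent, and $q\le2\gamma$.

By the claim, there are $b_1,\dots,b_q$ arbitrarily near $0$ with $\det(\partial_1^jZ_\xi(e+b_v))_{j,v}\ne0$. Taking the $a_u$ closely and equally spaced on the first axis makes
$$A(\xi)=\big(Z_\xi(e+b_v-a_u)\big)_{u,v}$$
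invertible. Its determinant is analytic in the offsets, so it is nonzero for almost all offsets of length less than $\Delta$. By Fubini's theorem, we can fix offsets for which $A(\xi)$ is invertible for almost every $\xi$.

*Almost biorthogonal families.* The matrix $\tilde A(\xi)=|e^{i\xi_1}-1|^{2n}A(\xi)$ is bounded and invertible almost everywhere, and $\tilde A(-\xi)=\overline{\tilde A(\xi)}$. Fix $\eta_1>0$. Truncate $\tilde A^{-1}$ where it is large and take a partial Fourier sum. This gives $B(\xi)=\sum_lB_le^{-il\cdot\xi}$, with finitely many real matrices $B_l$, such that the mean square of $\|B\tilde A-I\|_F$ is less than $\eta_1^2$.

With $y=2\lambda Oe$, define
$$V_{k,v}=\lambda^{-\beta}\nabla_y^ng_{x+\lambda O(k+e+b_v)},\qquad U_{k,u}=\lambda^{-\beta}\sum_{l,u'}(B_l)_{uu'}\nabla_y^ng_{x+\lambda O(k+l+a_{u'})}.$$
By Plancherel's theorem and periodization, the blocks $(\langle U_{k,u},V_{k',v}\rangle)_{u,v}$ are the Fourier coefficients, indexed by $k-k'$, of $B\tilde A_\lambda$. Here $\tilde A_\lambda$ is obtained from $\tilde A$ by replacing $|z|^{-2\gamma}$ with $\lambda^{-2\gamma}f(Oz/\lambda)$. As $\lambda\to0$, $\tilde A_\lambda\to\tilde A$ boundedly almost everywhere, and uniformly in $O$.

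Restrict to the $N$ values of $k$ for which these vectors involve only retained points. For small $\lambda$, we have $N\ge(1-\eta_1)(T/\lambda)^d$. By Parseval's identity, the $qN\times qN$ matrix $\mathcal G=U^{\mathsf T}V$ satisfies $\|\mathcal G-I\|_F^2\le N\eta_1^2$. In nuclear norm, this gives $\|\mathcal G-I\|_*\le\sqrt q\,N\eta_1$.

*Perturbation.* Replacing $g_t$ by $\tilde g_t$ changes $U$ and $V$ by $E$ and $E'$, with
$$\|E\|_F^2+\|E'\|_F^2\le C\lambda^{-2\beta}\sum_t\|g_t-\tilde g_t\|^2 .$$
By (9), $\|U\|_F^2+\|V\|_F^2\le CN$. The new matrix $\tilde{\mathcal G}$ therefore satisfies
$$\|\tilde{\mathcal G}-\mathcal G\|_*\le\|E\|_F\|V\|_F+\|U\|_F\|E'\|_F+\|E\|_F\|E'\|_F\le\eta_1N+C_1\lambda^{-2\beta}\sum_t\|g_t-\tilde g_t\|^2 .$$
Finally, $\operatorname{rank}\tilde{\mathcal G}\ge qN-\|I-\tilde{\mathcal G}\|_*$, and $\tilde{\mathcal G}$ factors through the matrix in (2). Taking $\eta_1$ small proves the lemma. ∎

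## Appendix B
## Proof of Lemma 3

By (9), $|\nabla_y^n\Psi_i|\le C|y|^\beta$. Given $t\in\Omega$, let $y$ range over a cube of volume $2nK(2\lambda)^d$ with a vertex at $0$, oriented so that $t+y,\dots,t+ny\in\Omega$. For some such $y$, none of these $n$ points lies in $S_i$. Hence
$$|\Psi_i(t)|\le2^n\varepsilon+C|y|^\beta\le C_K\lambda^\beta .$$

Whitney's theorem [18, Ch. 6] states that a continuous function on an interval is uniformly within $C_n$ times its largest $n$th difference of some polynomial of degree less than $n$. Apply it on an axis-parallel segment of length $\sqrt\Delta\,\lambda$ in $\Omega$. The polynomial is $O(\lambda^\beta)$ there, so its slope is $O(\lambda^{\beta-1}/\sqrt\Delta)$. Changing one coordinate by at most $\Delta\lambda$ thus changes $\Psi_i$ by at most $C_K'(\Delta^{\beta/2}+\Delta^{1/2})\lambda^\beta$. Summing over the coordinates proves the lemma. ∎

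## Appendix C
## Proof of Lemma 4

We have $\langle g_s,g_t\rangle=R(|s-t|)$, where $R(x)$ is a constant times $x^\beta K_\beta(x)$ and $K_\beta$ is the modified Bessel function. Its series gives
$$R(x)=S(x)A(x^2)+B(x^2),$$
where $A$ and $B$ are entire, $A(0)\ne0$, and $S$ is the function in (10). Since $2\beta$ is not an odd integer, differentiation and Cauchy's estimates give
$$R^{(j)}(x)=x^{2\beta-j}\big[c_0(-1)^j\Gamma(j-2\beta)+O(C^jj!\,x)\big],\qquad c_0\ne0, \tag{11}$$
for $0<x\le1$ and $j\ge2\beta+1$. Below, $C$ denotes constants that depend only on $\gamma$.

For $q\le u<2q$, let $U_{k,u}$ be $(\sigma\lambda)^{u-\beta}$ times the divided difference of $t\mapsto g_t$ at the first $u+1$ red points of cell $k$. Define $V_{k,v}$ likewise from the blue points. By the Hermite–Genocchi formula, $\langle U_{k,u},V_{k',v}\rangle$ is, up to sign, $(\sigma\lambda)^{u+v-2\beta}/(u!\,v!)$ times an average of $R^{(u+v)}$ over distances between the two clusters.

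For $k=k'$, these distances equal $\sigma\lambda(z+O(\zeta/\sigma))$ for some $z\in[1,3]$. By (11), the entry is
$$c_0(-1)^vz^{2\beta-u-v}H_{uv}+O\big(C^q(\zeta/\sigma+\lambda)\big),\qquad H_{uv}=\frac{\Gamma(u+v-2\beta)}{u!\,v!}.$$
The quadratic form of $H$ is
$$\int_0^\infty\Big(\sum_u\alpha_u\frac{s^u}{u!}\Big)^2s^{-2\beta-1}e^{-s}\,ds .$$
Restrict it to $s=qy$ with $y\in[1,2]$. We have $q^u/u!\ge4^{-q}$. Also, the $L_2[1,2]$ norm of a polynomial of degree less than $2q$ is at least $C^{-q}$ times the norm of its coefficients, as expansion in Legendre polynomials shows. So the main part of each diagonal block has smallest singular value at least $C^{-q}$.

For $k\ne k'$, the distances are at least $|k-k'|\lambda/2$. By (11), the entries are at most $C^q(2\sigma/|k-k'|)^q$. The off-diagonal blocks together thus have operator norm at most $4q(2\sigma C)^q$. Choose $\sigma$ small and then $C_2$ large. The full $qN'\times qN'$ matrix then has smallest singular value at least $C^{-q}$.

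Each test vector is a combination of the $g_t$ whose coefficients have absolute sum at most $2q(\sigma\lambda)^{-\beta}\delta^{-2q}$. The matrix has at most $q/\lambda$ rows, and $2\beta+1=2\gamma$. Replacing $g_t$ by $\tilde g_t$ therefore changes it in operator norm by $O(q^3\sigma^{-2\beta}\delta^{2q})$. Since $\delta\le\zeta=C_2^{-q}$, the matrix remains invertible for large $q$. It factors through the matrix in (2), which proves the lemma. ∎
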